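# A Short Proof of the Iteration Complexity of Flexible Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the high probability complexity bounds of Fountoulakis and Tappenden for the Flexible Coordinate Descent (FCD) method. The decrease in one iteration is obtained by adding two inequalities whose quadratic terms cancel. A single tangent line inequality then turns expected decrease into the convex, strongly convex and smooth bounds, with no nonlinear recursion and no division of the run into phases. We recover the original rate constant, although its original derivation uses an invalid norm inequality. The convex bounds were printed without a factor $\Lambda_{\max}$. We restore this factor and show that they are false without it.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbf R^N} F(x):=f(x)+\Psi(x),\tag{1}$$

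in which $f$ is convex and smooth, and $\Psi(x)=\sum_i\Psi_i(x^i)$ with each $\Psi_i:\mathbf R\to\mathbf R$ convex.

The FCD method of Fountoulakis and Tappenden [3] draws a random set of coordinates, approximately minimizes a quadratic model on that set, and backtracks along the resulting direction. Their main result [3, Section 6] gives an explicit $K$ for which $\mathbf P(F(x_K)-F^*\le\epsilon)\ge1-\rho$. Its proof passes through five lemmas, an optimization with a case distinction, and a probabilistic theorem quoted from [10].

We prove the result from three short lemmas, one of which replaces the quoted theorem. Only textbook convex analysis and Markov's inequality are used. The hypotheses and constants are those of [3], apart from one necessary correction explained in Section 8.1.

### 1.1 Literature review

The standard route to high probability bounds for coordinate descent is Theorem 1 of Richtárik and Takáč [10]. They truncate the objective gap at $\epsilon$, apply Jensen's inequality, and solve a quadratic recursion until the mean reaches $\epsilon$. They then switch to a geometric recursion. Both [3] and Lu and Xiao [8] follow this route. We keep only the truncation.

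The closest later work is that of Lee and Wright [6], who analyse an inexact variable metric method with general sampling over a fixed partition into blocks. They assume that each direction achieves a fixed fraction of the optimal model decrease, and their Theorems 1–3 bound expectations. To reach the theorem of [3] from there, one must still analyse the FCD stopping rule and supply a tail bound. The recent framework of Yang et al. [12] gives rates in expectation, and asymptotic almost sure rates, under error bound conditions.

Several of our ingredients are known. The step-size bound is the usual one [11, 1, 3]. Bounding the residual by the length of the direction is an idea of Byrd, Nocedal and Oztoprak [1] that is also used in [3], and the monotonicity argument we use for it appears in Zhu and Qian [13, Lemma 5]. Testing the model on the segment towards a minimizer is standard [9, 10], and we use the test points of [3]. Our tail bound is an instance of the exponential potential method of drift analysis [4, 2, 7], and is related to Karp's bounds for probabilistic recurrences [5].

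### 1.2 Contributions

1. **One probabilistic step.** For a suitable concave $\phi$, the truncated value of $\phi(F(x_k)-F^*)$ contracts in expectation at a constant rate from the first iteration. The choices $\phi(y)=y$ and $\phi(y)=e^{-\epsilon/y}$ give all the bounds.
2. **One cancellation.** We show, without reference to the line search, that an accepted direction $t$ minimizes the model up to a multiple of $\|t\|^2$. The line search gains another multiple of $\|t\|^2$. Cancelling them gives exactly the constant $\chi$ of [3]. The exact minimizer of the model never appears.
3. **A valid derivation of the constant.** The proof of [3, Lemma 3] uses $\|a+b\|^2\le\|a\|^2+\|b\|^2$. Inserting the missing factor 2 would weaken the theorem. We avoid the loss by using the subgradient that the residual itself supplies.

### 1.3 Paper outline

Sections 2 and 3 fix notation and recall the method. Sections 4 and 5 contain the three lemmas, and Section 6 deduces the main theorems. Section 7 treats smooth functions. Section 8 explains the corrections and compares the proofs.

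## 2 Preliminaries

Norms are Euclidean, and $\|s\|_H^2=\langle s,Hs\rangle$. For $S\subseteq\{1,\dots,N\}$, the matrix $U_S$ consists of the columns of the identity indexed by $S$. We write $x^S=U_S^Tx$, $\nabla_Sf=U_S^T\nabla f$ and $\Psi_S(x^S)=\sum_{i\in S}\Psi_i(x^i)$.

**Minimizers and level sets.** The set $X_*$ of minimizers of (1) is assumed nonempty. Fix $x_*\in X_*$ and put $F^*=F(x_*)$. As in [3], we assume that

$$\mathcal R:=\sup\{\|y-z\|:\ F(y)\le F(x_0),\ z\in X_*\}<\infty.$$

**Convexity.** Let $0\le\mu_f\le\mu_F$ be convexity parameters of $f$ and $F$. We use them through

$$\langle\nabla f(x),x_*-x\rangle\le f(x_*)-f(x)-\tfrac{\mu_f}2\|x-x_*\|^2,\qquad \tfrac{\mu_F}2\|x-x_*\|^2\le F(x)-F^*.\tag{2}$$

**The quadratic model.** Given a point $x$, a set $S$ and a symmetric matrix $H\succ0$, define for $s\in\mathbf R^{|S|}$

$$h(s):=\langle\nabla_Sf(x),s\rangle+\Psi_S(x^S+s)-\Psi_S(x^S),\qquad q(s):=h(s)+\tfrac12\|s\|_H^2.$$

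Both functions are convex and vanish at $0$. In the notation of [3], $h(s)=\ell(x;U_Ss)-\ell(x;0)$ and $q(s)=Q_S(x;s)-Q_S(x;0)$.

**The residual.** Stationarity of the model is measured by

$$g(s):=\nabla_Sf(x)+Hs+\operatorname{prox}_{\Psi_S^*}\big(x^S+s-\nabla_Sf(x)-Hs\big),$$

where $\Psi_S^*$ is the convex conjugate. Since $y=\operatorname{prox}_{\Psi_S^*}(z)$ if and only if $y\in\partial\Psi_S(z-y)$, we have

$$g(s)-Hs\in\partial h\big(s-g(s)\big).\tag{3}$$

## 3 The Algorithm

In iteration $k$, the functions $h$, $q$ and $g$ are formed from $x=x_k$, the sampled set $S$ and the matrix $H=H_k^S$.

**Algorithm 1 (FCD [3]).** Given $x_0$, $\theta\in(0,1)$, $\tilde\eta\in[0,1)$ and $1\le\tau\le N$, repeat for $k=0,1,\dots$

1. Draw $S$ uniformly among the sets of size $\tau$, independently of the past.
2. If $g(0)=0$, set $x_{k+1}=x_k$ and skip Steps 3 and 4.
3. Choose $H_k^S$ and $\eta=\eta_k^S\in[0,\tilde\eta]$, and find $t$ such that
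$$q(t)<0,\qquad\min_{u\in\partial q(t)}\|u-g(t)\|^2+\|g(t)\|^2\le\eta^2\|g(0)\|^2.\tag{4}$$
4. Set $x_{k+1}=x_k+\alpha U_St$, where $\alpha$ is the first $a\in\{1,\frac12,\frac14,\dots\}$ with
$$F(x_k)-F(x_k+aU_St)\ge-\theta h(at).\tag{5}$$

The choices in Step 3 may depend on $S$ and on the whole history. We write $\xi_k:=F(x_k)-F^*$, and $\mathbf E_k$ denotes expectation given everything that precedes the draw in iteration $k$.

*Remark 1.* When $g(0)=0$, the algorithm in [3] draws again. If such draws are not counted as iterations, the expected decrease per iteration is divided by $\mathbf P(g(0)\ne0)\le1$, so all our bounds remain valid. If that probability is zero, then $x_k$ is already optimal, by (3) and separability.

## 4 Inexact directions and the decrease of $F$

The following assumption collects those of [3, Section 4], and is in force from now on.

**Assumption 1.** For each $S$ of size $\tau$ there are constants $\lambda_S,\Lambda_S,L_S$ with $0<\lambda_S\le L_S$ such that, for all $k$, $x$ and $s$,

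$$\lambda_SI\preceq H_k^S\preceq\Lambda_SI,\qquad\|\nabla_Sf(x+U_Ss)-\nabla_Sf(x)\|\le L_S\|s\|.$$

The constants of [3] are $\Lambda_{\max}:=\max_{|S|=\tau}\Lambda_S$ and

$$\gamma_S:=\frac{1-\tilde\eta}{1+2\Lambda_S},\qquad\chi:=\min_{|S|=\tau}\frac{\theta(1-\theta)\lambda_S^3\gamma_S^2}{2L_S\big(\tilde\eta^2+\lambda_S\gamma_S^2(L_S-(1-\theta)\lambda_S)\big)}.\tag{6}$$

(In [3], $\gamma_S$ is written with $\eta_k^S$. We take the worst case so that $\chi$ does not depend on $k$. Any positive constant $\gamma_S$ that is always at most $(1-\eta_k^S)/(1+2\Lambda_S)$ would do.) In proofs we drop the subscript $S$ from these constants.

The first lemma says that an accepted direction nearly minimizes the model.

**Lemma 1.** *If $t$ satisfies (4), then for every $s$,*

$$q(t)\le q(s)+\frac{\tilde\eta^2}{2\lambda_S\gamma_S^2}\|t\|^2.$$

*Proof.* Let $u$ attain the minimum in (4). Put $g=g(t)$, $e=u-g$ and $\omega=(\|e\|^2+\|g\|^2)^{1/2}$, so that $\omega\le\eta\|g(0)\|$.

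Let $v=g-g(0)$. Monotonicity of $\partial h$, applied to (3) at $t$ and at $0$, gives $\langle v-Ht,\,t-v\rangle\ge0$. Hence $\|v\|^2\le\langle v,t+Ht\rangle$, and $\|g(0)\|\le\|g\|+\|v\|\le\omega+(1+\Lambda)\|t\|$. It follows that

$$\omega\le\frac{\eta(1+\Lambda)}{1-\eta}\|t\|.\tag{7}$$

The function $h$ has the subgradient $u-Ht$ at $t$ and, by (3), the subgradient $g-Ht$ at $t-g$. Put $d=t-s$. Passing from $t$ to $s$ either directly or through $t-g$ gives

$$\begin{aligned}h(t)-h(s)&\le\langle u-Ht,d\rangle,\\ h(t)-h(s)&\le\langle u-Ht,g\rangle+\langle g-Ht,d-g\rangle=\langle g-Ht,d\rangle+\langle e,g\rangle.\end{aligned}$$

Add $\frac12\|t\|_H^2-\frac12\|s\|_H^2\le\langle Ht,d\rangle-\frac\lambda2\|d\|^2$ to each line and maximize the right sides over $d$. Since $2\langle e,g\rangle\le\omega^2$, we obtain

$$2\lambda\big(q(t)-q(s)\big)\le\min\big\{\|g+e\|^2,\ \|g\|^2+2\lambda\langle e,g\rangle\big\}\le(1+\min\{1,\lambda\})\,\omega^2.$$

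The claim follows from (7), because $(1+\min\{1,\lambda\})(1+\Lambda)^2\le(1+3\Lambda)(1+\Lambda)\le(1+2\Lambda)^2$. ∎

The second lemma bounds the expected progress of one iteration.

**Lemma 2.** *Let $p:=\tau\chi/N$. Then $\xi_{k+1}\le\xi_k$, and for every $\zeta\in[0,1]$ fixed before the draw,*

$$\mathbf E_k[\xi_k-\xi_{k+1}]\ge p\,\zeta\Big(\xi_k-\frac{\Lambda_{\max}\zeta-\mu_f}2\|x_k-x_*\|^2\Big).\tag{8}$$

*Proof.* Write $D=\xi_k-\xi_{k+1}$. We first show that

$$D\ge\chi\max\{0,-q(s)\}\quad\text{for every }s.\tag{9}$$

If $g(0)=0$, then $0\in\partial h(0)$ by (3), so $q\ge0$ and (9) holds. Otherwise, for $a\in(0,1]$, the Lipschitz condition and the convexity of $h$ give

$$F(x_k)-F(x_k+aU_St)\ge-h(at)-\tfrac{La^2}2\|t\|^2,\qquad-h(at)\ge a\big(\tfrac\lambda2\|t\|^2-q(t)\big).\tag{10}$$

As $q(t)<0$, the test (5) is passed whenever $La\le(1-\theta)\lambda$. Thus $\alpha\ge(1-\theta)\lambda/(2L)$. Put $C=L-\lambda+\tilde\eta^2/(\lambda\gamma^2)\ge0$. Then

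$$D\ge\theta\lambda\cdot\tfrac\alpha2\|t\|^2,\qquad D\ge-\alpha q(s)-C\cdot\tfrac\alpha2\|t\|^2.$$

The first inequality follows from (5) and (10), and the second from (10), $\alpha\le1$ and Lemma 1. Adding them with weights $C$ and $\theta\lambda$ cancels $\|t\|^2$ and leaves $(C+\theta\lambda)D\ge-\alpha\theta\lambda\,q(s)$. This proves (9), since $D\ge0$ and

$$\frac{(1-\theta)\lambda}{2L}\cdot\frac{\theta\lambda}{C+\theta\lambda}$$

equals the fraction minimized in (6).

Now take $s=\zeta(x_*-x_k)^S$. By convexity of $h$,

$$q(s)\le\zeta\sum_{i\in S}\Big(\nabla_if(x_k)(x_*^i-x_k^i)+\Psi_i(x_*^i)-\Psi_i(x_k^i)+\tfrac{\Lambda_{\max}\zeta}2(x_*^i-x_k^i)^2\Big).$$

Each index lies in $S$ with probability $\tau/N$. Taking expectations in $D\ge-\chi q(s)$ and using the first inequality of (2) gives (8). ∎

## 5 A tail bound

The next lemma is the only probabilistic tool we need.

**Lemma 3.** *Let $\xi_0\ge\xi_1\ge\dots\ge0$ be an adapted random sequence with constant $\xi_0>\epsilon>0$, and let $\rho\in(0,1)$. Let $\phi:[\epsilon,\infty)\to(0,\infty)$ be concave and differentiable, with $0\le y\phi'(y)\le\phi(y)$. Suppose that, for some $r>0$,*

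$$\mathbf E_k[\xi_k-\xi_{k+1}]\,\phi'(\xi_k)\ge r\,\phi(\xi_k)\quad\text{whenever }\xi_k>\epsilon.$$

*Then $\mathbf P(\xi_K\le\epsilon)\ge1-\rho$ for every $K\ge\frac1r\ln\frac{\phi(\xi_0)}{\rho\,\phi(\epsilon)}$.*

*Proof.* Let $V_k=\phi(\xi_k)$ if $\xi_k>\epsilon$, and $V_k=0$ otherwise. If $\xi_k>\epsilon$, then

$$V_{k+1}\le\phi(\xi_k)-\phi'(\xi_k)(\xi_k-\xi_{k+1}).$$

Indeed, this is concavity when $\xi_{k+1}>\epsilon$, and the right side is always at least $\phi(\xi_k)-\xi_k\phi'(\xi_k)\ge0$. If $\xi_k\le\epsilon$, then $V_{k+1}=V_k=0$. So $\mathbf E_kV_{k+1}\le(1-r)V_k\le e^{-r}V_k$, and Markov's inequality gives $\mathbf P(\xi_K>\epsilon)\le e^{-rK}\phi(\xi_0)/\phi(\epsilon)\le\rho$. ∎

We use the two functions in Table 1. The second is admissible because, for $y\ge\epsilon$, we have $y\phi'/\phi=\epsilon/y\le1$ and $\phi''/\phi=\epsilon(\epsilon-2y)/y^4<0$.

| Expected decrease when $\xi_k>\epsilon$ | $\phi(y)$ | $r$ | Sufficient $K$ |
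|---|---|---|---|
| at least $\xi_k/c$ | $y$ | $1/c$ | $c\ln\frac{\xi_0}{\epsilon\rho}$ |
| at least $\xi_k^2/c$ | $e^{-\epsilon/y}$ | $\epsilon/c$ | $\frac c\epsilon\big(1+\ln\frac1\rho\big)-\frac c{\xi_0}$ |

*Table 1. Two instances of Lemma 3.*

## 6 Iteration complexity of inexact FCD

We now prove the main results. Throughout, $x_k$ is generated by Algorithm 1 and $\rho\in(0,1)$.

### 6.1 The convex case

**Theorem 1.** *Let Assumption 1 hold, let $B\ge\Lambda_{\max}\mathcal R^2$, and let $0<\epsilon<\xi_0$. Then $\mathbf P(F(x_K)-F^*\le\epsilon)\ge1-\rho$ in each of the following cases.*

*(i) With $m:=\max\{B,\xi_0\}$,*

$$K\ge\frac{2N}{\tau\chi}\,\frac m\epsilon\Big(1+\ln\frac1\rho\Big)-\frac{2N}{\tau\chi}\,\frac m{\xi_0}.$$

*(ii) $\epsilon<B$ and*

$$K\ge\frac{2N}{\tau\chi}\,\frac B\epsilon\,\ln\frac{\xi_0}{\epsilon\rho}.$$

*Proof.* Since $F(x_k)\le F(x_0)$, we have $\|x_k-x_*\|\le\mathcal R$. By (8), the expected decrease is at least $p\zeta(\xi_k-\zeta B/2)$. For (i), the choice $\zeta=\xi_k/m$ makes this at least $p\xi_k^2/(2m)$. For (ii), the choice $\zeta=\epsilon/B$ makes it at least $p\epsilon\xi_k/(2B)$ when $\xi_k>\epsilon$. Apply Table 1. ∎

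*Remark 2.* The statement in [3, Section 6.1] has $B=\mathcal R^2$, and an extra $+2$ in (i). Theorem 1 contains that statement whenever $\Lambda_{\max}\le1$. For larger $\Lambda_{\max}$ the printed statement can fail (Section 8.1). The proof of (i) in [3] itself works with $B=\Lambda_{\max}\mathcal R^2$.

### 6.2 The strongly convex case

As in [3, Section 6.2], define

$$\delta:=\begin{cases}\dfrac{(\mu_f+\mu_F)^2}{4\Lambda_{\max}\mu_F}&\text{if }\mu_f+\mu_F<2\Lambda_{\max},\\[2ex]1-\dfrac{\Lambda_{\max}-\mu_f}{\mu_F}&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let Assumption 1 hold, let $0<\mu_f\le\Lambda_{\max}$, and let $\epsilon>0$. Then $\mathbf P(F(x_K)-F^*\le\epsilon)\ge1-\rho$ whenever*

$$K\ge\frac N{\tau\chi\delta}\ln\frac{\xi_0}{\epsilon\rho}.$$

*Proof.* By monotonicity we may assume $\epsilon<\xi_0$. Take $\zeta=\min\{1,(\mu_f+\mu_F)/(2\Lambda_{\max})\}$. Then $\Lambda_{\max}\zeta\ge\mu_f$, so (8) and the second inequality of (2) give

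$$\mathbf E_k[\xi_k-\xi_{k+1}]\ge p\,\zeta\,\frac{\mu_F+\mu_f-\Lambda_{\max}\zeta}{\mu_F}\,\xi_k=p\,\delta\,\xi_k.$$

Apply the first row of Table 1. ∎

## 7 Iteration complexity for smooth functions

Lemma 3 also gives the two supplementary bounds of [3, Section 7], which involve the constant

$$\vartheta:=\min_{|S|=\tau}\frac{\theta\lambda_S^2(1-\tilde\eta)^2}{L_S\Lambda_S^2}.$$

**Theorem 3.** *Let Assumption 1 hold, with $\Psi=0$, $\theta<\frac12$ and $0<\epsilon<\xi_0$. Suppose that each $t$ is computed by conjugate gradients started at zero. Then $\mathbf P(F(x_K)-F^*\le\epsilon)\ge1-\rho$ if*

$$K\ge\frac{2N\mathcal R^2}{\tau\vartheta\epsilon}\Big(1+\ln\frac1\rho-\frac\epsilon{\xi_0}\Big),\qquad\text{or if }\mu_f>0\text{ and }K\ge\frac N{\tau\vartheta\mu_f}\ln\frac{\xi_0}{\epsilon\rho}.$$

*Proof.* The direction $t$ minimizes $q$ over a linear subspace, so $h(at)=-a\|t\|_H^2$. By the first inequality in (10), every $a\le\lambda/L$ passes (5), and so $\alpha\ge\lambda/(2L)$. Here $g(t)=\nabla_Sf(x_k)+Ht$, so (4) gives $\Lambda\|t\|\ge(1-\tilde\eta)\|\nabla_Sf(x_k)\|$. Thus

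$$\xi_k-\xi_{k+1}\ge\theta\alpha\lambda\|t\|^2\ge\tfrac\vartheta2\|\nabla_Sf(x_k)\|^2,$$

and the final bound also holds when $g(0)=\nabla_Sf(x_k)=0$. The expected decrease is therefore at least $\frac{\tau\vartheta}{2N}\|\nabla f(x_k)\|^2$. By (2), $\|\nabla f(x_k)\|^2\ge\max\{\xi_k^2/\mathcal R^2,\,2\mu_f\xi_k\}$. Apply Table 1. ∎

## 8 Discussion and comparison

Nothing in this section is needed for the proofs above.

### 8.1 Two corrections

**The factor $\Lambda_{\max}$ cannot be omitted.** Take $N=\tau=1$, $f(x)=x^2/2$, $\Psi=0$, $x_0=1$, $\theta=\frac12$ and $\tilde\eta=0$. Let $\lambda_S=L_S=1$ and $H_k^S=\Lambda_S=1000$. Assumption 1 holds, with $\chi=\frac14$, $\mathcal R=1$ and $\xi_0=\frac12$.

For $\epsilon=\frac14$ and $\rho=\frac12$, both bounds printed in [3, Section 6.1] allow $K=45$. However, every unit step is accepted, so $x_k=0.999^k$. Hence $\xi_{45}=\frac12(0.999)^{90}>0.45>\epsilon$ with probability one.

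**The norm inequality.** The proof of [3, Lemma 3] uses $\|u\|^2\le\|u-g(t)\|^2+\|g(t)\|^2$, which can fail at an accepted direction. Take $N=1$, $\Psi=2|\cdot|$, $x_k=2$, $f'(x_k)=1$, $H=1$ and $t=-1$. Then $u=2$, $g(t)=1$, $g(0)=2$ and $q(t)=-\frac52$. So (4) holds with $\eta=\frac34$, while the inequality reads $4\le2$. Lemmas 1 and 2 show that $\chi$ is nevertheless a valid constant.

### 8.2 Comparison of the proofs

Table 2 shows how each analysis handles the four stages of the argument.

| Stage | Fountoulakis and Tappenden [3] | Lee and Wright [6] | This paper |
|---|---|---|---|
| Inexactness | Related to the exact minimizer through the decrease of $F$ (Lemmas 1–3) | Relative model accuracy is assumed | A statement about the model alone (Lemma 1) |
| Expected decrease | Two substitutions of that decrease, then averaging (Lemmas 4, 5) | Step-size bound and a change of variables (Lemmas 1, 2) | One cancellation, then averaging (Lemma 2) |
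| Convex rate | Optimization in $\zeta$, two regimes | Optimization in $\zeta$, two regimes, reciprocal recursion | One substitution per bound |
| High probability | Quoted two-phase argument [10] | Not part of their Theorems 1–3 | One tangent line (Lemma 3) |

*Table 2. Structure of the three analyses.*

The paper [6] also covers nonuniform sampling and nonconvex $f$, which lie outside the theorem considered here.

## 9 Conclusion

The complexity bounds for FCD follow from two facts. Each iteration gains at least the fraction $\chi$ of the model decrease available at any comparison point. A truncated concave function of the objective gap then contracts in expectation at a fixed rate. These give the strongly convex and smooth bounds of [3] with their original constants, and the convex bounds with the necessary factor $\Lambda_{\max}$ restored.
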